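\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\para}[1]{\paragraph{\S\;#1.}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\KL}[2]{H(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supn}[1]{\|#1\|_\infty}
\newcommand{\popt}{\pi^{\mathrm{opt}}}
\newcommand{\gopt}{g^{\mathrm{opt}}}

\title{Sinkhorn Flow from One Inequality:\\ A Simpler Proof of the Mirror Flow and Convergence Theorems}
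\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sinkhorn algorithm is a mirror descent scheme on the space of couplings. Karimi, Hsieh and Krause showed that its small-step limit, the \emph{Sinkhorn flow}, is a mirror flow whose free marginal converges at rate $1/t$ in relative entropy. We give a simpler proof, with the same constant. The rate follows from one inequality, obtained by integrating the equation of the flow against a fixed coupling. No functional is differentiated along the flow, and no moment bound is needed. We also give short proofs of their guarantees under noise and bias and of their drift formula for Schr\"odinger bridges.
\end{abstract}

\section{Introduction}

Entropy-regularized optimal transport is a standard way to compare and connect probability measures, and it is usually computed with the Sinkhorn algorithm \citep{cuturi}. \citet{leger} and \citet{akl} interpreted this algorithm as \emph{mirror descent} and obtained a $1/n$ rate. \citet{khk}, henceforth KHK, let the step-size tend to zero. Their central result is that the limiting dynamics $(\pi^t)_{t\ge0}$ is a mirror flow (their Theorem 3.1) whose second marginal approaches the target $\nu$ at the rate
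\[
  \KL{\pi^t_\cY}{\nu}\le \frac{\KL{\popt}{\pi^0}}{t}
\]
(their Theorem 3.2, where the constant is written in dual variables). We call this pair of statements the main theorem.

KHK prove the rate through two separate calculations. First, they differentiate $\KL{\pi^t_\cY}{\nu}$ in time and show that the result, a difference of two second moments, is nonpositive. Second, they differentiate a Lyapunov function built from a constrained Fenchel conjugate, which they compute with Lagrange multipliers. \citet{ss} later developed the first calculation into a theory of entropy production.

The first calculation turns out to be unnecessary, and the second can be replaced by an integration. Our contributions are as follows.
\begin{itemize}
\item We derive the rate from a single inequality (Lemma~\ref{lem:key}). Tested against the optimal coupling, it shows that the desired bound holds at some time in $[0,t]$. Tested against the flow at the last such time, it shows that this time is $t$. The argument covers every pointwise solution, even one with infinite initial entropy.
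\item We obtain the mirror map from one entropy identity (Lemma~\ref{lem:tilt}), without multipliers. The mirror flow interpretation then follows from Fubini's theorem.
\item We reprove the results of KHK on noisy iterates without relative smoothness or asymptotic pseudo-trajectories, and their drift formula without time reversal or stochastic control. The main theorem does not depend on these parts.
\end{itemize}
No result of KHK is used in the proofs.

\para{Earlier work}
Lemma~\ref{lem:key} is a weak form of an \emph{evolution variational inequality} \citep{ags}, the continuous analogue of the three-point inequality of \citet{ct}. It is known that such inequalities force the objective to decrease: see \citet[Theorem 3.3]{ms} for metric spaces and, closest to our setting, \citet[Theorem 2.4]{afss} for general finite-valued costs. The latter proof goes through Lebesgue points and a double integration in time. What we add is a direct verification of the inequality for the Sinkhorn flow and a short passage from it to the rate. Lemma~\ref{lem:tilt} is the classical Gibbs variational principle, applied conditionally. The sources of the other arguments are credited where they are used.

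\section{Background on Entropic Transport and Tilts}
\label{sec:background}

\para{The mirror descent setting}
Let $\mu,\nu$ be probability measures on Polish spaces $\cX,\cY$. Let $\eps>0$, and let $c$ be a real-valued measurable cost, normalized so that $R=e^{-c/\eps}\,\mu\otimes\nu$ is a probability measure. Write $H$ for relative entropy, $\ip{\pi}{h}=\int h\,\dd\pi$, and $(f\oplus g)(x,y)=f(x)+g(y)$. As in KHK, the problem of minimizing $\KL{\pi}{R}$ over couplings of $\mu$ and $\nu$ is taken to have a finite value, and its solution is $\popt=e^{f^{\mathrm{opt}}\oplus\gopt}R$. The constraint set, objective and Bregman potential are
\[
  \cC=\{\pi:\pi_\cX=\mu\},\qquad F(\pi)=\KL{\pi_\cY}{\nu},\qquad \varphi(\pi)=\KL{\pi}{R},
\]
with first variations $\delta F(\pi)=\log(\dd\pi_\cY/\dd\nu)$ and $\delta\varphi(\pi)=\log(\dd\pi/\dd R)$. The constrained conjugate and its Bregman divergence are
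\[
  \varphi^*(h)=\sup_{\pi\in\cC,\ \varphi(\pi)<\infty}\{\ip{\pi}{h}-\varphi(\pi)\},\qquad
  D_{\varphi^*}(h'\,\|\,h)=\varphi^*(h')-\varphi^*(h)-\ip{\delta\varphi^*(h)}{h'-h}.
\]

\para{Tilts}
Let $\beta$ be a probability measure on $\cX\times\cY$ with $\beta_\cX$ equivalent to $\mu$. Its \emph{tilt} by a function $h$ is
\[
  \beta[h]=\frac{e^{h(x,y)}}{Z(x)}\,\beta\in\cC,\qquad Z=\frac{\dd(e^h\beta)_\cX}{\dd\mu},
\]
provided $Z<\infty$ almost everywhere. Thus $Z(x)=\E_\beta[e^h\mid x]$ if $\beta\in\cC$, and $Z(x)=\int e^{h-c/\eps}\,\dd\nu$ if $\beta=R$. Directly from the definition,
\begin{equation}\label{eq:rules}
  \beta[f\oplus g]=\beta[g],\qquad \beta[h][h']=\beta[h+h'],\qquad
  \Bigl|\log\frac{\dd\beta[h]}{\dd\beta[h']}\Bigr|\le2\supn{h-h'}.
\end{equation}
We call $h$ \emph{admissible} for $\beta$ if $\ip{\beta[h]}{|h|}$ and $\KL{\beta[h]}{\beta}$ are finite. For $\beta=R$, this says that the two terms in KHK's formula for $\varphi^*(h)$ (their Lemma 3) are finite. If $\KL{\mu}{\beta_\cX}<\infty$, then every bounded $h$ is admissible, because $\log Z$ is within $\supn{h}$ of $\log(\dd\beta_\cX/\dd\mu)$. This applies to $\beta\in\cC$ and to $\beta=R$.

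\section{The Sinkhorn Flow and Its Rate}
\label{sec:flow}

Section~\ref{sec:steps} identifies the discrete steps as tilts. Sections~\ref{sec:mirror} and~\ref{sec:rate} contain the two halves of the main theorem, and Section~\ref{sec:noise} treats noise. The four theorems of this section are numbered as in KHK. The proofs are in Appendix~\ref{app:flow}.

\subsection{Mirror Steps as Tilts}
\label{sec:steps}

\begin{lemma}\label{lem:tilt}
If $h$ is admissible for $\beta$, then every $\pi\in\cC$ with $\KL{\pi}{\beta}<\infty$ satisfies
\begin{equation}\label{eq:tilt}
  \ip{\pi}{h}-\KL{\pi}{\beta}=\ip{\mu}{\log Z}-\KL{\pi}{\beta[h]}.
\end{equation}
Hence $\beta[h]$ is the unique maximizer of the left side. If $h,h'$ are admissible for $R$, then
\[
  \delta\varphi^*(h)=R[h],\qquad D_{\varphi^*}(h'\,\|\,h)=\KL{R[h]}{R[h']},
\]
where the first variation is taken in bounded directions.
\end{lemma}

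Like KHK, we let $\delta\varphi^*(h)$ stand for $R[h]$ whenever this tilt exists. The \emph{$\gamma$-Sinkhorn step} from $\pi$ minimizes $\ip{\pi'-\pi}{\delta F(\pi)}+\gamma^{-1}\KL{\pi'}{\pi}$ over $\pi'\in\cC$. Its derivative at $\gamma=0$, found in Proposition 1 of KHK, motivates the flow.

\begin{proposition}\label{prop:step}
Let $\pi\in\cC$ have $\pi_\cY$ equivalent to $\nu$ and $F(\pi)<\infty$, so that the step is defined, and put $u=\delta F(\pi)$. For $0<\gamma<1$, the step is $\pi^\gamma=\pi[-\gamma u]$, and
\[
  \frac{\dd}{\dd\gamma}\Big|_{\gamma=0^+}\log\frac{\dd\pi^\gamma}{\dd\pi}(x,y)=\E_\pi[u\mid x]-u(y).
\]
If $\pi=e^{f\oplus g}R$, then $\pi^\gamma=e^{f^\gamma\oplus g^\gamma}R$, where $f^\gamma$ and $g^\gamma$ have derivatives $\E_\pi[u\mid x]$ and $-u$ at $0^+$.
\end{proposition}

\subsection{The Three Flows}
\label{sec:mirror}

By a \emph{curve} we mean a family $(\pi^t)_{t\ge0}$ in $\cC$ whose densities with respect to $R$ are positive, jointly measurable, and continuous in $t$ for almost every $(x,y)$. Along a curve, set
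\[
  u^t(y)=\log\frac{\dd\pi^t_\cY}{\dd\nu}(y),\qquad k^t(x)=\E_{\pi^t}[u^t\mid x].
\]
Since $z^-e^z\le1$ for all real $z$, and $\pi^t_\cX=\mu$, we have
\begin{equation}\label{eq:basic}
  \ip{\mu}{(k^t)^-}\le\ip{\pi^t}{(u^t)^-}\le1,\qquad \ip{\mu}{k^t}=F(\pi^t)\in[0,\infty].
\end{equation}

\begin{definition}\label{def:flows}
Let $\pi^0=e^{f^0\oplus g^0}R\in\cC$ and $h^0=\delta\varphi(\pi^0)=f^0\oplus g^0$. The \emph{Sinkhorn}, \emph{Schr\"odinger} and \emph{mirror} flows are the curves solving, respectively,
\begin{align}
  \partial_t\log\frac{\dd\pi^t}{\dd R}(x,y)&=k^t(x)-u^t(y),\label{eq:sink}\\
  \partial_tg^t&=-u^t,\qquad \pi^t=R[g^t],\label{eq:schr}\\
  \partial_th^t&=-\delta F(\pi^t),\qquad \pi^t=\delta\varphi^*(h^t).\label{eq:mirror}
\end{align}
Each equation is read in integrated form: outside a fixed null set of points, the right side is locally integrable in time and the unknown is its primitive.
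\end{definition}

This asks less of a solution than KHK do, since they differentiate the densities in time, both pointwise and under integrals. As in their paper, the theorems describe solutions and make no existence claim.

\begin{thm}[Mirror flow]\label{thm:mirror}
The flows \eqref{eq:schr} and \eqref{eq:mirror} coincide, through $h^t=f^0\oplus g^t$. Their common curve $(\pi^t)$ solves \eqref{eq:sink} and starts at $\pi^0$.
\end{thm}

\subsection{Convergence of the Flow}
\label{sec:rate}

All members of $\cC$ have the same first marginal. By \eqref{eq:basic}, the term $k^t$ in \eqref{eq:sink} therefore has mean $F(\pi^t)$ under every one of them. This gives the following inequality.

\begin{lemma}\label{lem:key}
Let $(\pi^t)$ solve \eqref{eq:sink}. For every $\pi\in\cC$ with $F(\pi)<\infty$ and all $0\le s<t$,
\begin{equation}\label{eq:key}
  \int_s^t\bigl(F(\pi^r)-F(\pi)\bigr)\,\dd r\le\KL{\pi}{\pi^s}.
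\end{equation}
\end{lemma}

The right side vanishes for $\pi=\pi^s$. So the objective cannot stay above its current value throughout an interval $(s,t]$, and this turns the bound on the time average into a bound at the final time.

\begin{thm}[Rate]\label{thm:rate}
Let $(\pi^t)$ solve \eqref{eq:sink}. For every $\pi\in\cC$ and all $0\le s<t$,
\begin{equation}\label{eq:rate}
  F(\pi^t)\le F(\pi)+\frac{\KL{\pi}{\pi^s}}{t-s}.
\end{equation}
In particular, $F(\pi^t)$ is nonincreasing, and
\[
  F(\pi^t)\le\frac{\KL{\popt}{\pi^0}}{t}=\frac{D_{\varphi^*}(g^0\,\|\,\gopt)}{t}.
\]
Admissibility of $g^0$ and $\gopt$ is needed only to write the constant in its second form.
\end{thm}

\subsection{Convergence under Noise}
\label{sec:noise}

Start from $\pi^0=R$ and $g^0=0$, and replace $u^n=\delta F(\pi^n)$ in the $n$th step by a random bounded function $G^n$ on $\cY$. By Lemma~\ref{lem:tilt} and \eqref{eq:rules}, the iterates are
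\[
  \pi^{n+1}=\pi^n[-\gamma_nG^n]=R[g^{n+1}],\qquad g^{n+1}=g^n-\gamma_nG^n.
\]
Let $\cF_n$ be the history before $G^n$ is drawn. The bias is $\lambda^n=\E[G^n\mid\cF_n]-u^n$ and the noise is $\omega^n=G^n-\E[G^n\mid\cF_n]$.

\begin{thm}\label{thm:avg}
Suppose that $\gamma_n=\gamma$, $\lambda^n=0$ and $\E\supn{G^n}^2\le\sigma^2$ for all $n$. Then $\bar\pi^n=\frac1n\sum_{j=0}^{n-1}\pi^j$ satisfies\footnote{The sum is printed with upper limit $n$ in KHK's statement. Their proof uses $n-1$.}
\[
  \E F(\bar\pi^n)\le\frac{\KL{\popt}{R}}{\gamma n}+\frac{\gamma\sigma^2}{2}.
\]
\end{thm}

\begin{thm}\label{thm:last}
Suppose that $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and $\sup_n\E\supn{\omega^n}^2<\infty$. Suppose also that, almost surely, $\supn{\lambda^n}\to0$, $\sup_n\supn{u^n}<\infty$, and $\{g^n\}$ is precompact in $L^\infty(\nu)$. Then $\supn{\log(\dd\pi^n/\dd\popt)}\to0$ almost surely.
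\end{thm}

These hypotheses are among those of KHK's formal statement, their Theorem B.1. Both theorems follow from the usual one-step estimate for stochastic mirror descent \citep{njls}, which for tilts is Hoeffding's lemma. \citet{lee} use a related estimate for a coordinate-sampling scheme. The last-iterate proof is an excursion argument in the style of \citet{bt}.

\section{Extension to Schr\"odinger Bridges}
\label{sec:sb}

\subsection{The $\gamma$-IPF Step}

Let $\mu_0,\mu_T$ be the prescribed endpoint laws on $\mathbb{R}^d$. Let the current iterate $\sP^n$ be the law on $[0,T]$ of
\begin{equation}\label{eq:X}
  \dd X_t=v_t(X_t)\,\dd t+\sigma\,\dd W_t,\qquad X_0\sim\mu_0.
\end{equation}
Its entropy projection onto $\{\sQ:\sQ_T=\mu_T\}$ is $\sP^{n+1/2}=\ell_T(X_T)\,\sP^n$, where $\ell_T=\dd\mu_T/\dd\sP^n_T$. By the Markov property, the likelihood ratio $\dd\sP^{n+1/2}_t/\dd\sP^n_t$ is $\ell_t(x)=\E^{t,x}\ell_T(X_T)$, where $\E^{t,x}$ refers to a process started from $x$ at time $t$. For $0<\gamma\le1$, iterative proportional fitting with step-size $\gamma$ defines $\sP^{n+1}$ as the minimizer of
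\begin{equation}\label{eq:ipf}
  \gamma\KL{\sQ}{\sP^{n+1/2}}+(1-\gamma)\KL{\sQ}{\sP^n}\quad\text{subject to }\sQ_0=\mu_0.
\end{equation}

\subsection{The Drift Formula}

Theorem 4.2 of KHK describes $\sP^{n+1}$ in terms of
\begin{align}
  \dd Y_s&=\bigl(v_s+\gamma\sigma^2\nabla\log\ell_s\bigr)(Y_s)\,\dd s+\sigma\,\dd W_s,\label{eq:Y}\\
  V_t(x)&=-\log\E^{t,x}\exp\Bigl(-\frac{\sigma^2\gamma(1-\gamma)}{2}\int_t^T|\nabla\log\ell_s(Y_s)|^2\,\dd s\Bigr).\label{eq:V}
\end{align}
We work in the classical setting that their statement and their Hamilton--Jacobi--Bellman argument leave implicit. The minimum in \eqref{eq:ipf} is finite and $\ell$ is positive. The functions $\ell$ and $V$ are $C^{1,2}$ on $[0,T)\times\mathbb{R}^d$. Equations \eqref{eq:X} and \eqref{eq:Y} are well posed in law from every starting point.

\begin{thm}\label{thm:sde}
We have $\E^{t,x}[\ell_T(X_T)^\gamma]=\ell_t(x)^\gamma e^{-V_t(x)}$. The measure $\sP^{n+1}$ is the law of a diffusion with initial law $\mu_0$, diffusion coefficient $\sigma$ and drift
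\[
  v_t+\gamma\sigma^2\nabla\log\ell_t-\sigma^2\nabla V_t.
\]
\end{thm}

The proof, in Appendix~\ref{app:sb}, views $\sP^{n+1}$ as a tilt of $\sP^n$, that is, a Doob transform. This tilt, and an expression for the value function under the current iterate, appear in \citet{kosh}. The first identity of the theorem is the classical computation of a Hellinger integral \citep[Chapter IV]{js}. Combining the two gives the formula without a control problem.

\section{Conclusions and future work}

The monotonicity and the $1/t$ rate of the Sinkhorn flow both follow from \eqref{eq:key}, which needs nothing beyond the pointwise equation. It is natural to ask whether inequalities of this kind can also be used to construct the flow, and to prove its uniqueness, for unbounded costs and rough initial data.

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
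\bibitem[Aubin-Frankowski et~al.(2022)]{akl} P.-C.~Aubin-Frankowski, A.~Korba and F.~L\'eger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. \emph{NeurIPS}, 2022.
\bibitem[Aubin-Frankowski et~al.(2025)]{afss} P.-C.~Aubin-Frankowski, G.~E.~Sodini and U.~Stefanelli. Evolution variational inequalities with general costs. arXiv:2505.00559, 2025.
\bibitem[Bertsekas and Tsitsiklis(2000)]{bt} D.~P.~Bertsekas and J.~N.~Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10, 2000.
\bibitem[Chen and Teboulle(1993)]{ct} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3, 1993.
\bibitem[Cuturi(2013)]{cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem[Dupuis and Ellis(1997)]{de} P.~Dupuis and R.~S.~Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
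\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Jacod and Shiryaev(2003)]{js} J.~Jacod and A.~N.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.
\bibitem[Karimi et~al.(2023)]{khk} M.~R.~Karimi, Y.-P.~Hsieh and A.~Krause. Sinkhorn flow: a continuous-time framework for understanding and generalizing the Sinkhorn algorithm. arXiv:2311.16706, 2023.
\bibitem[Koshizuka et~al.(2026)]{kosh} T.~Koshizuka, D.~Blessing, M.~Zimmer, S.~Pokutta and L.~Richter. A trust region approach for learning Schr\"odinger bridges. arXiv:2611.11649, 2026.
\bibitem[Lee et~al.(2026)]{lee} A.~Lee, G.~Wang, K.~Kawaguchi and A.~Nitanda. A semi-stochastic Sinkhorn algorithm for entropic optimal transport in the imbalanced support-size regime. arXiv:2612.24791, 2026.
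\bibitem[L\'eger(2021)]{leger} F.~L\'eger. A gradient descent perspective on Sinkhorn. \emph{Appl. Math. Optim.}, 84, 2021.
\bibitem[Muratori and Savar\'e(2020)]{ms} M.~Muratori and G.~Savar\'e. Gradient flows and evolution variational inequalities in metric spaces. I: structural properties. \emph{J. Funct. Anal.}, 278, 2020.
\bibitem[Nemirovski et~al.(2009)]{njls} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
\bibitem[Srinivasan and Slotine(2025)]{ss} A.~Srinivasan and J.-J.~Slotine. Thermodynamic structure of the Sinkhorn flow. arXiv:2510.12639, 2025.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Background}

\subsection{Facts about Entropy}

The main theorem uses two textbook facts about probability measures $\alpha,\beta$ \citep[Section 1.4]{de}. The first is Gibbs' inequality, a case of Jensen's inequality: if $\KL{\alpha}{\beta}$ and $\ip{\beta}{e^w}$ are finite, then $w^+\in L^1(\alpha)$ and
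\begin{equation}\label{eq:gibbs}
  \ip{\alpha}{w}\le\KL{\alpha}{\beta}+\log\ip{\beta}{e^w}.
\end{equation}
The second is that $\KL{\cdot}{\beta}$ is lower semicontinuous in total variation.

For the noisy iterates we also use the lemma of \citet{hoeffding}, in the form $\log\ip{\beta}{e^w}\le\ip{\beta}{w}+\frac12\supn{w}^2$.

\subsection{Facts about Diffusions}

The following facts are used only in Appendix~\ref{app:sb} \citep[see][Chapter III]{js}. Let $X$ solve \eqref{eq:X}, let $M=\int\theta_s\cdot\dd W_s$, and put $\mathcal E(M)=\exp(M-\frac12\langle M\rangle)$. If $\mathcal E(M)$ is a martingale, then reweighting by it adds $\sigma\theta$ to the drift of $X$ (Girsanov). This is the case when $\langle M\rangle_T$ is bounded (Novikov). Finally, a solution of a well-posed equation up to a stopping time of the canonical filtration has the same law, up to that time, as the full solution.

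\section{Proofs of Section \ref{sec:flow}}
\label{app:flow}

\subsection{Results about Tilts}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
The function $\log Z=h-\log(\dd\beta[h]/\dd\beta)$ is integrable under $\beta[h]$, hence under $\mu$. Integrating
\[
  h-\log\frac{\dd\pi}{\dd\beta}=\log Z-\log\frac{\dd\pi}{\dd\beta[h]}
\]
against $\pi$ gives \eqref{eq:tilt}. For $\beta=R$ we get $\varphi^*(h)=\ip{\mu}{\log Z}$. If $w$ is bounded, then $h+sw$ is admissible by \eqref{eq:rules}, and
\[
  \varphi^*(h+sw)-\varphi^*(h)=\int\log\E_{R[h]}[e^{sw}\mid x]\,\mu(\dd x)=s\ip{R[h]}{w}+O(s^2).
\]
Thus $\delta\varphi^*(h)=R[h]$. With $Z'$ the normalizer of $h'$, it follows that
\[
  D_{\varphi^*}(h'\,\|\,h)=\ip{R[h]}{(h-\log Z)-(h'-\log Z')}=\KL{R[h]}{R[h']}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Both $u$ and $e^{-u}$ are $\pi$-integrable. Let $Z^\gamma=\E_\pi[e^{-\gamma u}\mid x]$ and $\pi^\gamma=\pi[-\gamma u]$. Jensen's inequality gives $-\gamma\E_\pi[u\mid x]\le\log Z^\gamma\le Z^\gamma$, so $\log Z^\gamma\in L^1(\mu)$. Since
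\[
  \gamma\KL{\pi^\gamma}{e^{-u}\pi}+(1-\gamma)\KL{\pi^\gamma}{\pi}=-\ip{\mu}{\log Z^\gamma}<\infty,
\]
the function $-\gamma u=\log Z^\gamma+\log(\dd\pi^\gamma/\dd\pi)$ is admissible. By Lemma~\ref{lem:tilt}, $\pi^\gamma$ is the step.

By convexity, $(e^{-\gamma u}-1)/\gamma$ lies between $-u$ and $e^{-u}-1$. Dominated convergence shows that $\log Z^\gamma$ has derivative $-\E_\pi[u\mid x]$ at $0^+$. The remaining claims follow, with $f^\gamma=f-\log Z^\gamma$ and $g^\gamma=g-\gamma u$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mirror}]
The velocity $-u^t$ depends on $y$ alone. So $\partial_th^t=-u^t$ means exactly that $h^t=f^0\oplus g^t$ with $\partial_tg^t=-u^t$. Moreover, $\delta\varphi^*(h^t)=R[f^0\oplus g^t]=R[g^t]$, and $R[g^0]=\pi^0$. Hence \eqref{eq:schr} and \eqref{eq:mirror} coincide.

Write $\dd\pi^t/\dd R=e^{g^t(y)}/Z^t(x)$. For almost every $x$, the function $r\mapsto Z^r(x)$ is positive and continuous, and $r\mapsto\E_{\pi^r}[(u^r)^-\mid x]$ is locally integrable by \eqref{eq:basic}. We may therefore apply Fubini--Tonelli when integrating $e^{g^t}-e^{g^0}=-\int_0^tu^re^{g^r}\dd r$ against $e^{-c(x,y)/\eps}\nu(\dd y)$. This gives
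\[
  Z^t(x)-Z^0(x)=-\int_0^tk^r(x)Z^r(x)\,\dd r.
\]
The left side is finite, so the integral converges absolutely. Hence $\partial_t\log Z^t=-k^t$, which is \eqref{eq:sink}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume $\KL{\pi}{\pi^s}<\infty$, so that \eqref{eq:sink} holds $\pi$-almost everywhere. Then
\[
  \KL{\pi}{\pi^s}\ \ge\ \Bigl\langle\pi,\log\frac{\dd\pi^t}{\dd\pi^s}\Bigr\rangle
  \ =\ \int_s^t\bigl(\ip{\mu}{k^r}-\ip{\pi_\cY}{u^r}\bigr)\,\dd r
  \ \ge\ \int_s^t\bigl(F(\pi^r)-F(\pi)\bigr)\,\dd r.
\]
The first inequality is \eqref{eq:gibbs} with $\beta=\pi^s$. The last uses \eqref{eq:basic} and \eqref{eq:gibbs} with $\beta=\nu$, where $\ip{\nu}{e^{u^r}}=1$. The equality is \eqref{eq:sink} and Fubini--Tonelli, which applies because the negative part of $k^r-u^r$ has bounded $\pi$-integral. Indeed, $\ip{\mu}{(k^r)^-}\le1$ by \eqref{eq:basic}, and $\ip{\pi_\cY}{(u^r)^+}\le F(\pi)+\log2$ by \eqref{eq:gibbs}.
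\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $m$ be the right side of \eqref{eq:rate}, which we may assume finite, and let
\[
  S=\{r\in[s,t]:F(\pi^r)\le m\}.
\]
By Lemma~\ref{lem:key}, the average of $F(\pi^r)$ over $[s,t]$ is at most $m$, so $S$ is nonempty. It is closed, because $r\mapsto\pi^r$ is continuous in total variation (Scheff\'e's lemma) and $F$ is lower semicontinuous. Let $a=\max S$. If $a<t$, then $F(\pi^r)>m\ge F(\pi^a)$ on $(a,t]$, and Lemma~\ref{lem:key} gives the contradiction
\[
  0<\int_a^t\bigl(F(\pi^r)-F(\pi^a)\bigr)\,\dd r\le\KL{\pi^a}{\pi^a}=0.
\]
So $t\in S$, which is \eqref{eq:rate}.

Taking $\pi=\pi^s$ gives monotonicity. Taking $\pi=\popt$ and $s=0$ gives the rate. The two forms of the constant agree by Lemma~\ref{lem:tilt}, since $\popt=R[\gopt]$ and $\pi^0=R[g^0]$.
\end{proof}

\subsection{Results about the Noisy Iterates}

Put $D_n=\KL{\popt}{\pi^n}$, and let $Z$ be the normalizer of $\pi^n[-\gamma_nG^n]$. Then $D_{n+1}=D_n+\gamma_n\ip{\popt}{G^n}+\ip{\mu}{\log Z}$. By Jensen's inequality and Hoeffding's lemma,
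\[
  \ip{\mu}{\log Z}\le\log\ip{\pi^n}{e^{-\gamma_nG^n}}\le-\gamma_n\ip{\pi^n}{G^n}+\tfrac12\gamma_n^2\supn{G^n}^2.
\]
In particular, every $D_n$ is finite. Substitute $G^n=u^n+\lambda^n+\omega^n$, and use $\ip{\nu}{u^n}\le0$ and $\ip{\pi^n}{u^n}=F(\pi^n)$. We obtain
\begin{equation}\label{eq:onestep}
  D_{n+1}\le D_n-\gamma_n\bigl(F(\pi^n)-2\supn{\lambda^n}\bigr)+e_n,\qquad
  e_n=\gamma_n\ip{\popt-\pi^n}{\omega^n}+\tfrac12\gamma_n^2\supn{G^n}^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Here $\E e_j\le\gamma^2\sigma^2/2$. Summing \eqref{eq:onestep} gives $\gamma\sum_{j<n}\E F(\pi^j)\le D_0+n\gamma^2\sigma^2/2$. The claim follows from the convexity of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
The series $\sum e_n$ converges almost surely. Its first part is a real martingale bounded in $L^2$. Its second part converges because $\supn{u^n+\lambda^n}$ is bounded in $n$ and $\E\sum\gamma_n^2\supn{\omega^n}^2<\infty$. Fix an outcome on which this convergence and the hypotheses hold, and fix $\eta>0$.

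There is $\kappa>0$ such that $F(\pi^n)\ge2\kappa$ whenever $n\ge1$ and $D_n\ge\eta$. Otherwise, by precompactness, there are indices $n_j\ge1$ with $D_{n_j}\ge\eta$, $F(\pi^{n_j})\to0$ and $g^{n_j}\to g$ in $L^\infty$. By \eqref{eq:rules} and lower semicontinuity, $R[g]$ is a coupling of $\mu$ and $\nu$. As $\ip{\pi}{g}$ is the same for all such couplings, Lemma~\ref{lem:tilt} gives $R[g]=\popt$. Then $D_{n_j}\le2\supn{g^{n_j}-g}\to0$, a contradiction.

For large $n$ with $D_n\ge\eta$, \eqref{eq:onestep} now gives $D_{n+1}\le D_n-\kappa\gamma_n+e_n$. Since $\sum\gamma_n=\infty$, we must have $D_n<\eta$ infinitely often. Let $m=m(n)$ be the last index before $n$ with $D_m<\eta$, so that $m\to\infty$. Summing from $m$ to $n-1$ yields
\[
  D_n\le\eta+2\gamma_m\supn{\lambda^m}+\sum_{j=m}^{n-1}e_j=\eta+o(1).
\]
As $\eta$ was arbitrary, $D_n\to0$. By \eqref{eq:rules}, every $L^\infty$ limit point $g$ of $(g^n)$ therefore satisfies $\KL{\popt}{R[g]}=0$. Precompactness and \eqref{eq:rules} give the uniform convergence.
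\end{proof}

\section{On Schr\"odinger Bridges}
\label{app:sb}

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
Put $\psi_t(x)=\E^{t,x}[\ell_T(X_T)^\gamma]$ and $\tilde\sP=\bigl(\ell_T(X_T)^\gamma/\psi_0(X_0)\bigr)\sP^n$, so that $\tilde\sP_0=\mu_0$. For $\sQ\ll\sP^n$ we have, $\sQ$-almost surely,
\[
  \gamma\log\frac{\dd\sQ}{\dd\sP^{n+1/2}}+(1-\gamma)\log\frac{\dd\sQ}{\dd\sP^n}=\log\frac{\dd\sQ}{\dd\tilde\sP}-\log\psi_0(X_0).
\]
Hence the objective \eqref{eq:ipf} equals $\KL{\sQ}{\tilde\sP}-\ip{\mu_0}{\log\psi_0}$. The constant $-\ip{\mu_0}{\log\psi_0}$ is nonnegative by Jensen's inequality, and finite because the minimum is. So $\sP^{n+1}=\tilde\sP$.

We next show that $\psi=\ell^\gamma e^{-V}$. This is trivial for $\gamma=1$, so let $\gamma<1$. Start $X$ from $(t,x)$, and set
\[
  M_s=\sigma\int_t^s\nabla\log\ell_r(X_r)\cdot\dd W_r,\qquad
  A_s=\langle M\rangle_s=\sigma^2\int_t^s|\nabla\log\ell_r(X_r)|^2\,\dd r.
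\]
By It\^o's formula, the martingale $\ell_s(X_s)/\ell_t(x)$ equals $\mathcal E(M)_s$ for $s<T$. Its limit as $s\uparrow T$ is $\ell_T(X_T)/\ell_t(x)>0$, so $A_T<\infty$ almost surely and the equality extends to $T$. Raising it to the power $\gamma$ gives
\begin{equation}\label{eq:power}
  \frac{\ell_T(X_T)^\gamma}{\ell_t(x)^\gamma}=\mathcal E(\gamma M)_T\,\exp\Bigl(-\frac{\gamma(1-\gamma)}{2}A_T\Bigr).
\end{equation}
Apply Girsanov's theorem up to the time when $A$ reaches $j$. It shows that, on $\{A_T<j\}$, the factor $\mathcal E(\gamma M)_T$ turns the law of $X$ into the law of $Y$. Take expectations in \eqref{eq:power} on this event and let $j\to\infty$. Paths of $Y$ with $A_T=\infty$ contribute zero to the expectation in \eqref{eq:V}, so monotone convergence gives $\psi_t(x)/\ell_t(x)^\gamma=e^{-V_t(x)}$.

In particular, $\psi$ is $C^{1,2}$. The density process of $\tilde\sP$ with respect to $\sP^n$ is the martingale $\psi_t(X_t)/\psi_0(X_0)$, which by It\^o's formula equals $\mathcal E\bigl(\sigma\int\nabla\log\psi_s(X_s)\cdot\dd W_s\bigr)_t$. By Girsanov's theorem, the drift under $\tilde\sP$ is
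\[
  v_t+\sigma^2\nabla\log\psi_t=v_t+\gamma\sigma^2\nabla\log\ell_t-\sigma^2\nabla V_t.\qedhere
\]
\end{proof}

\end{document}
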